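\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\T}{^{\rm T}}

\title{A Short Analysis and a Correction of Distributed Mirror Descent
with Bregman Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To analyze the distributed mirror descent algorithm with Bregman damping of
Chen, Li, Xu, and Hong, we use one energy inequality in place of nonsmooth
stability theory. Their main theorem (arXiv:2108.12136v1) asserts, for convex
problems, that trajectories are bounded and that the decision variable converges
to an optimal solution. We prove the first assertion in full. The second is false
as stated: on a linear program, every agent outputs $\sin t$. The same inequality
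gives three correct versions of it. The time average always approaches the optimal
set. The decision variable converges under a condition weaker than strict
convexity. Finally, if the damping is multiplied by $t/(1+t)$, both assertions
hold under the original hypotheses.
\end{abstract}

\section{INTRODUCTION}

In distributed optimization with coupled constraints, agents holding private costs
must meet common requirements while talking only to their neighbors.
Continuous-time designs often follow the primal-dual flow of a Lagrangian and
enforce the local constraints by projection. An example is the projected output
feedback of \cite{zeng}, which is bounded and convergent for strictly convex
nonsmooth costs and affine equality constraints.

Mirror descent (MD) \cite{nemirovski} replaces the projection by a map adapted to
the constraint set. For Lipschitz monotone operators on compact sets,
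\cite{staudigl} analyzed the MD flow through the Fenchel coupling of
\cite{sandholm}, and obtained convergence of the averages and, under strict
monotonicity, of the trajectory. Without strictness, saddle flows are known to
oscillate \cite{holding,hauswirth}. Remedies include discounting \cite{gao}, which
shifts the equilibrium, a target correction for continuous operators
\cite{target}, and a vanishing Tikhonov or anchor term \cite{cominetti,suh}.

Chen, Li, Xu, and Hong \cite{chen} introduced a distributed MD algorithm with
Bregman damping (MDBD). Their Theorem~1 states that, for convex data satisfying
Slater's condition on a connected graph,
\begin{itemize}
\item[(B)] the trajectory of MDBD is bounded;
\item[(C)] its decision variable converges to an optimal solution.
\end{itemize}
Their Remark~1 stresses that strict convexity is not assumed. Our comments concern
this arXiv version; we have not examined the text of the journal version
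\cite{chenjournal}.

This note gives a short proof of what is true in that theorem. A proof of the
whole statement is impossible, because (C) has a counterexample. We prove (B) as
stated, and we recover (C) by changing any one of its three ingredients: the
conclusion (take time averages), the hypotheses (ask that the minimizers of the
Lagrangian be optimal), or the algorithm (give the damping the gain $t/(1+t)$).
All four results come from one differential inequality. No result of \cite{chen}
is used, and no invariance principle is needed.

Section~\ref{Sec:Pre} collects the standard tools, and Section~\ref{Sec:for}
recalls the problem and the algorithm. The proofs are in Section~\ref{Sec:main}
and the counterexample is in Section~\ref{Sec:num}. Section~\ref{Sec:con}
concludes.

\section{Preliminaries}\label{Sec:Pre}

\subsection{Notations}
We write $\col\{\cdot\}$ for a stacked vector, $\|\cdot\|$ for the Euclidean norm,
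and $1_N\otimes\alpha$ for the stack of $N$ copies of $\alpha$. Inequalities and
maxima of vectors are componentwise. The time average of a curve is
$\hat z(t)=\frac1t\int_0^tz(\tau)d\tau$, and cluster points are taken as
$t\to\infty$.

Let $\mathcal G$ be an undirected graph on $\{1,\dots,N\}$ with weights
$a_{ij}=a_{ji}\ge0$, positive exactly on the edges. Its Laplacian acts on block
vectors by $(L\bm v)_i=\sum_ja_{ij}(v_i-v_j)$. For connected $\mathcal G$, the
range of $L$ consists of the vectors whose blocks sum to zero.

\subsection{Convex analysis}
Let $\Theta$ be nonempty, closed and convex. Let $\Phi$ be differentiable and
$\sigma$-strongly convex on $\Theta$, so that for $u,z\in\Theta$,
\[
D_\Phi(u,z)\triangleq\Phi(u)-\Phi(z)-\nabla\Phi(z)\T(u-z)
\ge\tfrac\sigma2\|u-z\|^2.
\]
Put $\Phi^*(s)=\max_{v\in\Theta}\{s\T v-\Phi(v)\}$, and let $\Pi_\Theta^\Phi(s)$
be the unique maximizer. The next lemma is classical.

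\begin{lemma}\label{lem:mirror}
The map $\Pi_\Theta^\Phi$ is Lipschitz and equals $\nabla\Phi^*$. Moreover,
$z=\Pi_\Theta^\Phi(s)$ satisfies
\begin{equation}\label{normal}
(s-\nabla\Phi(z))\T(z-u)\ge0,\quad\forall u\in\Theta.
\end{equation}
\end{lemma}
\textbf{Proof}.
Inequality \eqref{normal} is the first-order condition at the maximizer. Let
$z'=\Pi_\Theta^\Phi(s')$. Adding two instances of \eqref{normal} gives
$\sigma\|z-z'\|^2\le(s-s')\T(z-z')$, hence the Lipschitz bound. The gradient
formula then follows from
$z\T(s'-s)\le\Phi^*(s')-\Phi^*(s)\le(z')\T(s'-s)$. \hfill$\square$

\subsection{Differential inclusion}
A trajectory of $\dot s\in\mathcal F(t,s)$ is a locally absolutely continuous
curve that starts at $t=0$, satisfies the inclusion almost everywhere, and cannot
be extended forward. If $\mathcal F$ is upper semicontinuous with nonempty compact
convex values, then there is a trajectory from every initial point, and every
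bounded trajectory is defined on $[0,\infty)$ \cite[\S7]{filippov}.

We also use Barbalat's lemma: a uniformly continuous integrable function on
$[0,\infty)$ tends to zero \cite[Lemma~8.2]{khalil}.

\section{Formulation and algorithm}\label{Sec:for}

Agent $i$ holds a set $\Omega_i\subseteq\mathbb R^n$, a cost $f_i$, an
$\mathbb R^p$-valued function $g_i$, data $A_i\in\mathbb R^{q\times n}$ and
$b_i\in\mathbb R^q$, and a generating function $\phi_i$. With
$\bm x=\col\{x_i\}$ and $\bm\Omega=\prod_i\Omega_i$, the problem is
\begin{equation}\label{problem}
\begin{aligned}
\min_{\bm x\in\bm\Omega}\;\;&f(\bm x)\triangleq\textstyle\sum_if_i(x_i)\\
\text{s.t.}\;\;&g(\bm x)\triangleq\textstyle\sum_ig_i(x_i)\le0,\\
&h(\bm x)\triangleq\textstyle\sum_i(A_ix_i-b_i)=0.
\end{aligned}
\end{equation}
Its optimal value is $f^\star$ and its optimal set is $X^\star$. The hypotheses of
\cite{chen} are the following.

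\begin{assumption}\label{ass}
\
\begin{itemize}
\item[(i)] Each $\Omega_i$ is a closed convex set on which $f_i$ and $g_i$ are
convex and $\phi_i$ is differentiable and strongly convex.
\item[(ii)] Some $\bm x$ in the relative interior of $\bm\Omega$ has $g(\bm x)<0$
and $h(\bm x)=0$.
\item[(iii)] $\mathcal G$ is undirected and connected.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:conv}
Two conventions are tacit in \cite{chen}, and we read them as part of
Assumption~\ref{ass}. First, $X^\star\neq\emptyset$. The proof there starts from a
saddle point, and (B) would otherwise fail for $\min_{x\in\mathbb R}x$. Second,
the data have the regularity under which \cite{chen} invokes the existence of
trajectories: on $\Omega_i$, $\nabla\phi_i$ is continuous, and the subgradient
maps $\partial f_i$, $\partial g_i$ are upper semicontinuous with nonempty compact
convex values. This is automatic if the functions have the properties in (i) on an
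open convex set containing $\Omega_i$ \cite[\S\S23--25]{rockafellar}. It implies
that the subgradients are bounded on bounded subsets of $\Omega_i$, and hence that
$f_i$ and $g_i$ are continuous on $\Omega_i$.
\end{remark}

In MDBD, agent $i$ runs
\begin{equation}\label{mdbd}
\begin{aligned}
\dot y_i&\in-\partial f_i(x_i)-\partial g_i(x_i)\T\lambda_i-A_i\T\mu_i\\
&\qquad+\nabla\phi_i(x_i)-y_i,\\
\dot\gamma_i&=g_i(x_i)-(L\bm\omega)_i+\lambda_i-\gamma_i,\\
\dot\mu_i&=A_ix_i-b_i-(L\bm\nu)_i,\\
\dot\omega_i&=(L\bm\lambda)_i,\qquad\dot\nu_i=(L\bm\mu)_i,\\
x_i&=\Pi_{\Omega_i}^{\phi_i}(y_i),\qquad\lambda_i=\max\{\gamma_i,0\}.
\end{aligned}
\end{equation}
The state and the output are
\[
\bm s=\col\{\bm y,\bm\gamma,\bm\mu,\bm\omega,\bm\nu\},\quad
\bm z=\col\{\bm x,\bm\lambda,\bm\mu,\bm\omega,\bm\nu\}.
\]
The initialization in \cite{chen} is $\bm s(0)=0$; our theorems allow any
$\bm s(0)$. On
$\bm\Theta=\bm\Omega\times\mathbb R^{Np}_+\times\mathbb R^{N(p+2q)}$, define
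\begin{align*}
\Phi(\bm z)={}&\textstyle\sum_i\phi_i(x_i)
+\frac12\|\col\{\bm\lambda,\bm\mu,\bm\omega,\bm\nu\}\|^2,\\
\mathcal L(\bm z)={}&f(\bm x)
+\textstyle\sum_i\lambda_i\T\big(g_i(x_i)-(L\bm\omega)_i\big)\\
&+\textstyle\sum_i\mu_i\T\big(A_ix_i-b_i-(L\bm\nu)_i\big),\\
F(\bm z)={}&\col\{\partial_{\bm x}\mathcal L,-\nabla_{\bm\lambda}\mathcal L,
-\nabla_{\bm\mu}\mathcal L,\nabla_{\bm\omega}\mathcal L,
\nabla_{\bm\nu}\mathcal L\},
\end{align*}
where $\partial_{\bm x}\mathcal L$ has the blocks
$\partial f_i(x_i)+\partial g_i(x_i)\T\lambda_i+A_i\T\mu_i$. Then $\Phi$ is
$\sigma$-strongly convex for some $\sigma>0$, and \eqref{mdbd} is the case
$\varepsilon\equiv0$ of
\begin{equation}\label{compact}
\left\{
\begin{aligned}
\dot{\bm s}&\in-F(\bm z)+(1-\varepsilon(t))\nabla\Phi(\bm z)-\bm s,\\
\bm z&=\Pi_{\bm\Theta}^\Phi(\bm s).
\end{aligned}
\right.
\end{equation}
The term $\nabla\Phi(\bm z)$ is the Bregman damping.

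\begin{remark}
The only other choice we consider is $\varepsilon(t)=1/(1+t)$. It subtracts
$\varepsilon$ times $\nabla\phi_i(x_i)$, $\lambda_i$, $\mu_i$, $\omega_i$, $\nu_i$
from the five right-hand sides in \eqref{mdbd}, respectively. The agents then need
a common clock but no additional messages. This is the vanishing regularization of
\cite{cominetti,suh}, with $\Phi$ in place of the squared norm.
\end{remark}

For $\bm z,\bm z'\in\bm\Theta$, define the gap
\[
\Delta(\bm z,\bm z')=\mathcal L(\bm x,\bm\lambda',\bm\mu',\bm\omega,\bm\nu)
-\mathcal L(\bm x',\bm\lambda,\bm\mu,\bm\omega',\bm\nu').
\]
It is antisymmetric, and it is continuous and convex in $\bm z$. The saddle points
of $\mathcal L$ form the closed convex set
\[
Z^\star=\{\bm z\in\bm\Theta:\Delta(\bm z,\bm u)\le0,\ \forall\bm u\in\bm\Theta\}.
\]
Since $f^\star$ is finite and Assumption~\ref{ass}(ii) holds, the Lagrange
multiplier theorem \cite[Theorem~28.2]{rockafellar} provides
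$\lambda_0\in\mathbb R^p_+$ and $\mu_0\in\mathbb R^q$ with
\begin{equation}\label{ell}
\ell(\bm x)\triangleq f(\bm x)-f^\star+\lambda_0\T g(\bm x)+\mu_0\T h(\bm x)\ge0
\end{equation}
on $\bm\Omega$. We fix any such pair. Note that $\ell$ vanishes on $X^\star$.

\section{Main results}\label{Sec:main}

We first relate $Z^\star$ to $X^\star$. Call $(\bm\omega,\bm\nu)$ an
\emph{allocation} for $\bm x$ if
\[
g_i(x_i)\le(L\bm\omega)_i,\quad A_ix_i-b_i=(L\bm\nu)_i,\quad\forall i.
\]
Every feasible $\bm x$ has one, because the blocks $g_i(x_i)-g(\bm x)/N$ sum to
zero, as do the blocks $A_ix_i-b_i$.

\begin{lemma}\label{lem:saddle}
Under Assumption~\ref{ass}, let $(\bm\omega^\star,\bm\nu^\star)$ be an allocation
for $\bm x^\star\in X^\star$, and put
\begin{equation}\label{zstar}
\bm z^\star=\col\{\bm x^\star,1_N\otimes\lambda_0,1_N\otimes\mu_0,
\bm\omega^\star,\bm\nu^\star\}.
\end{equation}
Then $\Delta(\bm z,\bm z^\star)\ge\ell(\bm x)\ge0$ on $\bm\Theta$, so
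$\bm z^\star\in Z^\star$. Conversely, $\bm z\in Z^\star$ implies
$\bm x\in X^\star$.
\end{lemma}
\textbf{Proof}.
Let $\bm u$ be \eqref{zstar} with arbitrary $\alpha\ge0$ and $\beta$ in place of
$\lambda_0$ and $\mu_0$. Equal multipliers cancel the Laplacian terms of
$\mathcal L$, and the allocation gives
$\mathcal L(\bm x^\star,\bm\lambda,\bm\mu,\bm\omega^\star,\bm\nu^\star)\le f^\star$.
Hence
\[
\Delta(\bm z,\bm u)\ge f(\bm x)-f^\star+\alpha\T g(\bm x)+\beta\T h(\bm x).
\]
The first claim is the case $(\alpha,\beta)=(\lambda_0,\mu_0)$. If
$\bm z\in Z^\star$, the right side is nonpositive for all $\alpha\ge0$ and
$\beta$. This forces $g(\bm x)\le0$, $h(\bm x)=0$ and $f(\bm x)\le f^\star$.
\hfill$\square$

For any $\bm u\in\bm\Theta$, take as energy the Fenchel coupling
\cite{sandholm,staudigl}
\[
V_{\bm u}=\Phi(\bm u)+\Phi^*(\bm s)-\bm s\T\bm u,
\]
and put $\rho_{\bm u}=(\bm s-\nabla\Phi(\bm z))\T(\bm z-\bm u)$. By
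\eqref{normal}, $\rho_{\bm u}\ge0$. Substituting
$\Phi^*(\bm s)=\bm s\T\bm z-\Phi(\bm z)$ gives
\begin{equation}\label{split}
V_{\bm u}=D_\Phi(\bm u,\bm z)+\rho_{\bm u}\ge\tfrac\sigma2\|\bm z-\bm u\|^2.
\end{equation}
The next lemma shows that the damping dissipates exactly this excess
$\rho_{\bm u}$.

\begin{lemma}\label{lem:energy}
Under Assumption~\ref{ass}, along any trajectory of \eqref{compact}, for every
$\bm u\in\bm\Theta$ and almost every $t$,
\begin{equation}\label{energy}
\dot V_{\bm u}\le-\Delta(\bm z,\bm u)-\rho_{\bm u}
+\varepsilon\nabla\Phi(\bm z)\T(\bm u-\bm z).
\end{equation}
\end{lemma}
\textbf{Proof}.
By Lemma~\ref{lem:mirror}, $V_{\bm u}$ is a $C^1$ function of $\bm s$ with
gradient $\bm z-\bm u$. So it is locally absolutely continuous in $t$, and for
some $\bm\eta\in F(\bm z)$,
\[
\dot V_{\bm u}=-\bm\eta\T(\bm z-\bm u)-\rho_{\bm u}
+\varepsilon\nabla\Phi(\bm z)\T(\bm u-\bm z).
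\]
Split $\bm z$ into $P=(\bm x,\bm\omega,\bm\nu)$ and $Q=(\bm\lambda,\bm\mu)$, and
split $\bm u$ likewise into $P'$ and $Q'$. Since $\mathcal L$ is convex in $P$,
the $P$-part of $\bm\eta\T(\bm z-\bm u)$ is at least
$\mathcal L(P,Q)-\mathcal L(P',Q)$. Since $\mathcal L$ is affine in $Q$, the
$Q$-part equals $\mathcal L(P,Q')-\mathcal L(P,Q)$. These two differences add up
to $\Delta(\bm z,\bm u)$. \hfill$\square$

Our first theorem concerns the unmodified algorithm.

\begin{theorem}\label{thm:mdbd}
Under Assumption~\ref{ass}, every trajectory of MDBD has the following properties.
\begin{itemize}
\item[(i)] $(\bm s(t),\bm z(t))$ is defined on $[0,\infty)$ and bounded.
\item[(ii)] $\Delta(\hat{\bm z}(t),\bm u)\le V_{\bm u}(0)/t$ for all
$\bm u\in\bm\Theta$, and $\dist(\hat{\bm x}(t),X^\star)\to0$.
\item[(iii)] If every zero of $\ell$ in $\bm\Omega$ is optimal, then $\bm x(t)$
converges to an optimal solution. In particular, this holds if the $f_i$ are
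strictly convex.
\end{itemize}
\end{theorem}
\textbf{Proof}.
(i) For any $\bm z^\star$ of the form \eqref{zstar}, Lemmas~\ref{lem:saddle} and
\ref{lem:energy} give
\begin{equation}\label{decay}
\dot V_{\bm z^\star}\le-\ell(\bm x)-\rho_{\bm z^\star}\le0.
\end{equation}
By \eqref{split}, $\bm z$ is bounded. Then \eqref{compact} gives
$\|\dot{\bm s}+\bm s\|\le M$ for a constant $M$, and integrating
$\frac{d}{dt}(e^t\bm s)$ yields $\|\bm s(t)\|\le\|\bm s(0)\|+M$. Being bounded,
the trajectory is global.

\noindent(ii) Integrate $\dot V_{\bm u}\le-\Delta(\bm z,\bm u)$ over $[0,t]$.
Jensen's inequality and $V_{\bm u}\ge0$ give the estimate. So all cluster points
of the bounded curve $\hat{\bm z}$ lie in $Z^\star$, and Lemma~\ref{lem:saddle}
applies.

\noindent(iii) By \eqref{decay}, $\ell(\bm x)$ and $\rho_{\bm z^\star}$ are
integrable in $t$. They are also uniformly continuous, since they are continuous
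functions of $\bm s$, and $\bm s$, $\dot{\bm s}$ are bounded. By Barbalat's lemma
both tend to zero, so every cluster point of $\bm x(t)$ is a zero of $\ell$. If
the $f_i$ are strictly convex, $\bm x^\star$ is the only zero and the proof ends
here.

In general, let $\bm x'$ and $\bm x''$ be two cluster points. The zeros of $\ell$
are the minimizers of a separable function, so they form a product set. Hence
every vector with blocks $x_i\in\{x_i',x_i''\}$ is optimal by hypothesis, and thus
feasible. Changing one block gives $A_ix_i'=A_ix_i''$. Choosing the blocks to
maximize one component of $g$ at a time gives
$\sum_i\max\{g_i(x_i'),g_i(x_i'')\}\le0$. Therefore $\bm x'$ and $\bm x''$ have a
common allocation, and \eqref{zstar} extends them to points $\bm z'$, $\bm z''$
that differ only in their $\bm x$-parts.

By \eqref{decay}, $V_{\bm z'}$ and $V_{\bm z''}$ converge, and we have shown that
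$\rho_{\bm z'},\rho_{\bm z''}\to0$. By \eqref{split}, the difference
\begin{multline*}
D_\Phi(\bm z',\bm z(t))-D_\Phi(\bm z'',\bm z(t))\\
=\textstyle\sum_i\big(D_{\phi_i}(x_i',x_i(t))-D_{\phi_i}(x_i'',x_i(t))\big)
\end{multline*}
has a limit $c$. Along times with $\bm x(t)\to\bm x'$ we get
$c\le-\frac\sigma2\|\bm x'-\bm x''\|^2$, and along times with
$\bm x(t)\to\bm x''$ we get $c\ge\frac\sigma2\|\bm x'-\bm x''\|^2$. Thus
$\bm x'=\bm x''$. \hfill$\square$

\begin{remark}
The argument in \cite{chen}, which resembles that of \cite[Theorem~5.2]{zeng},
uses a characterization of the equilibria, two Lyapunov functions, set-valued Lie
derivatives, a nonsmooth invariance principle, and a convergence criterion based
on Lyapunov stability. Here $V_{\bm u}$ needs no equilibrium state and treats all
five blocks at once, so the ordinary chain rule suffices. The ingredients are
known. Bounding $\bm s$ through $\bm z$ is from \cite{zeng,chen}. The averaging
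and the use of integrable dissipation follow
\cite[Propositions~3.3 and 3.5]{staudigl}. The comparison of two cluster points is
Opial's device \cite{opial}. With $\bm u\in Z^\star$, part (ii) also gives the
$\mathcal O(1/t)$ rate of \cite[Theorem~2]{chen}, with constant $V_{\bm u}(0)$.
\end{remark}

With the gain $t/(1+t)$ on the damping, (B) and (C) both hold without any
additional hypothesis. Let $\bm z^\circ$ be the unique minimizer of $\Phi$ on the
nonempty closed convex set $Z^\star$.

\begin{theorem}\label{thm:gain}
Under Assumption~\ref{ass}, every trajectory of \eqref{compact} with
$\varepsilon(t)=1/(1+t)$ is defined on $[0,\infty)$ and bounded, and
$\bm z(t)\to\bm z^\circ$. In particular, $\bm x(t)$ converges to an optimal
solution of \eqref{problem}.
\end{theorem}
\textbf{Proof}.
By \eqref{split},
$\nabla\Phi(\bm z)\T(\bm u-\bm z)=\Phi(\bm u)-\Phi(\bm z)-V_{\bm u}+\rho_{\bm u}$.
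Since $\varepsilon\le1$ and $\rho_{\bm u}\ge0$, \eqref{energy} gives
\begin{equation}\label{gain}
\dot V_{\bm u}\le-\Delta(\bm z,\bm u)
+\frac{\Phi(\bm u)-\Phi(\bm z)-V_{\bm u}}{1+t}.
\end{equation}
For $\bm u=\bm z^\circ$ the gap is nonnegative, so
$\frac{d}{dt}[(1+t)V_{\bm z^\circ}]\le\Phi(\bm z^\circ)-\Phi(\bm z)$. By
integration and Jensen's inequality,
\begin{equation}\label{last}
V_{\bm z^\circ}(t)\le
\frac{V_{\bm z^\circ}(0)+t\big(\Phi(\bm z^\circ)-\Phi(\hat{\bm z}(t))\big)}{1+t}.
\end{equation}
As $\Phi$ has a finite minimum $m$ on $\bm\Theta$, this bounds $\bm z$. Then
$\bm s$ is bounded and global, exactly as in Theorem~\ref{thm:mdbd}(i).

For arbitrary $\bm u\in\bm\Theta$, integrating \eqref{gain} and using
$V_{\bm u}\ge0$ and Jensen's inequality gives
\[
t\,\Delta(\hat{\bm z}(t),\bm u)\le V_{\bm u}(0)+(\Phi(\bm u)-m)\log(1+t).
\]
So all cluster points of $\hat{\bm z}$ lie in $Z^\star$, and therefore
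$\liminf_{t\to\infty}\Phi(\hat{\bm z}(t))\ge\Phi(\bm z^\circ)$. Now \eqref{last}
gives $V_{\bm z^\circ}(t)\to0$. Hence $\bm z(t)\to\bm z^\circ$ by \eqref{split},
and $\bm x^\circ$ is optimal by Lemma~\ref{lem:saddle}. \hfill$\square$

\section{Numerical example}\label{Sec:num}

The following example disproves (C). It is solved in closed form, so no simulation
is involved. It places the familiar oscillation of a bilinear saddle flow (compare
\cite[Section~7]{hauswirth}) inside MDBD.

Take any $N\ge1$, any connected graph, $n=p=q=1$, and
\begin{gather*}
\Omega_i=[-2,2],\quad\phi_i(x)=\tfrac12x^2,\quad f_i(x)=-x,\\
g_i(x)=-1,\quad A_i=1,\quad b_i=0.
\end{gather*}
Assumption~\ref{ass} holds, including the conventions of Remark~\ref{rem:conv},
with $\bm x=0$ in (ii). The optimal set is
$X^\star=\{\bm x\in\bm\Omega:\sum_ix_i=0\}$. The right-hand side of \eqref{mdbd}
is single-valued and Lipschitz in $\bm s$, so exactly one trajectory leaves the
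prescribed state $\bm s(0)=0$. It is
\begin{gather*}
x_i=y_i=\sin t,\quad\mu_i=1-\cos t,\\
\gamma_i=e^{-t}-1,\quad\lambda_i=\omega_i=\nu_i=0.
\end{gather*}
Indeed, along this curve all agents agree, $|y_i|<2$ and $\gamma_i\le0$, so
\eqref{mdbd} reduces to
\[
\dot y_i=1-\mu_i,\quad\dot\mu_i=y_i,\quad\dot\gamma_i=-1-\gamma_i,
\]
which the curve satisfies. Thus $\dist(\bm x(t),X^\star)=\sqrt N|\sin t|$. The
decision variable neither converges nor approaches the feasible set, even for
$N=1$, where the optimal solution is unique. Here $\ell\equiv0$, so the hypothesis
of Theorem~\ref{thm:mdbd}(iii) fails.

The example locates the gap in \cite{chen}. The proof of (C) there centers a new
Lyapunov function at an arbitrary point of the limiting invariant set. That step
requires a saddle point, whereas the limit set above is a circle containing none.

Both remedies can be checked directly. The averages are
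$\hat x_i(t)=(1-\cos t)/t\to0$. With $\varepsilon(t)=1/(1+t)$, the trajectory from
$\bm s(0)=0$ has
\[
x_i=\frac{1+\sin t-\cos t}{1+t},\quad\mu_i=1-\frac{\sin t+\cos t}{1+t},
\]
so $\bm x(t)$ tends to the optimal solution $0$.

\section{CONCLUSIONS}\label{Sec:con}

One inequality for the Fenchel coupling proved the boundedness assertion of
\cite[Theorem~1]{chen}. The convergence assertion failed for merely convex data.
The same inequality showed that the averages approach the optimal set, that MDBD
converges when the minimizers of the Lagrangian are optimal, and that the gain
$t/(1+t)$ restores the full statement under the original hypotheses.

\end{document}
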